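# Regularized Stein Variational Gradient Descent with Polylogarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Stein Variational Gradient Descent (R-SVGD) is a deterministic particle approximation of the Wasserstein Gradient Flow of the KL-divergence. Its population version can reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps under a source condition, but the known guarantees for the algorithm itself need polynomially many particles and iterations. We prove that polylogarithmically many of both suffice for every real-analytic target on the $d$-dimensional torus, with a Gaussian kernel of fixed bandwidth and no source condition. Started from a lattice of $N$ points, the last iterate integrates analytic functions with error $\exp(-cN^{1/d})$, which is optimal among all $N$-point rules up to the value of $c$. The composed updates also transport the uniform law to the target with KL error $\exp(-cN^{1/d})$. Started from independent uniform points, the algorithm attains integration error $\exp(-cN^{1/(3d+9)})$ with high probability. Unregularized SVGD started from a lattice of any size needs $\epsilon^{-c}$ iterations in the worst case.

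**MSC Subject Classification.** 65C35, 65D32, 65M75, 35Q84.

**Keywords.** Stein variational gradient descent, Wasserstein gradient flow, regularization, finite-particle rates, spectral accuracy, equal-weight quadrature.

## 1. Introduction

Consider a target density $\pi=Z^{-1}e^{-V}$, where $\nabla V$ can be evaluated and $Z$ is unknown. By [12], the Fokker–Planck equation
$$\partial_t\mu=\nabla\cdot\Big(\mu\,\nabla\log\frac{\mu}{\pi}\Big)\tag{1}$$
is the Wasserstein Gradient Flow (WGF) of $\mathrm{KL}(\cdot|\pi)$. Its velocity is undefined on empirical measures. Stein Variational Gradient Descent (SVGD) [13] smooths the velocity with a kernel $k$, which makes a particle implementation possible but changes the flow.

He, Balasubramanian, Sriperumbudur and Lu [11] proposed to undo this smoothing with a resolvent. Their R-SVGD algorithm moves particles $X_n^1,\dots,X_n^N$ by
$$X^i_{n+1}=X^i_n+h\sum_{l=1}^N\Big[\Big(\frac{K_n}{N}+\nu_nI\Big)^{-1}\Big]_{il}\ \frac1N\sum_{j=1}^N\big(\nabla_2k(X_n^l,X_n^j)-k(X_n^l,X_n^j)\nabla V(X_n^j)\big),\tag{2}$$
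where $K_n$ is the Gram matrix. This is the update of [11, Section 7] with regularization parameter $\nu_n/(1+\nu_n)$ and step size $h/(1+\nu_n)$. A related scheme appears in [16].

The aim in [11] is a deterministic method that follows (1) and inherits its $\log(1/\epsilon)$ convergence time. That complexity is obtained in [11, Theorem 6] for infinitely many particles, provided a source condition holds along the iterates and the admissible step sizes stay bounded below. The passage to finitely many particles in [11, Theorem 8] costs a factor doubly exponential in $\nu^{-1/2}$.

Later finite-particle results do not recover the logarithm. For SVGD, the first rate [17] was improved in [1] to $N^{-1/2}$ for the time-averaged Kernel Stein Discrepancy (KSD), and [15] attains this in $N^2$ iterations. For R-SVGD, [10] proves polynomial rates for time averages, with bounds that deteriorate as $\nu\to0$. The last-iterate rates of [5, 7] concern mean-field flows with kernels of finite smoothness. Errors below the Monte Carlo scale are known for related point sets [6, 8, 19], but these results do not give exponential decay in $N$.

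We show that on the torus, algorithm (2) reaches accuracy $\epsilon$ at a total cost polylogarithmic in $1/\epsilon$. To our knowledge, this is the first such guarantee for a Stein particle method over a nonparametric class of targets. We work with an extremely small regularization parameter. For an analytic kernel, $\nu$ then acts as a frequency cutoff $m$, and the losses in our estimates are powers of $m$ rather than of $1/\nu$.

### 1.1 Summary of Contributions

1. From a lattice, $O(\log^d(1/\epsilon))$ particles and $O(\log^6(1/\epsilon))$ iterations give integration error $\epsilon$ at the last iterate. They also give a transport map whose output law is within KL-divergence $\epsilon$ of $\pi$ (Theorem 1).
2. From independent uniform points, $O(\log^{3d+9}(1/\epsilon))$ particles and $O(\log^{d+6}(1/\epsilon))$ iterations give integration error $\epsilon$. The time-discretization error is removed by *raising* the regularization in stages (Theorem 2).
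3. The particle count in Theorem 1 is optimal even among weighted rules. Unregularized SVGD with the same initialization needs polynomially many iterations, so regularization gives an exponential speed-up (Theorem 3).

### 1.2 Organization

Section 2 contains the assumptions and two linear estimates. Section 3 introduces the transport map and states two technical propositions. Section 4 deduces the main theorems from them. The propositions are proved in Sections 5 and 6. Section 7 discusses cost and limitations.

### 1.3 Notations

- $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries the uniform probability measure $dx$. Densities and $L_2$ norms refer to $dx$. We write $\rho(f)=\int f\,d\rho$.
- For $\omega\in\mathbb Z^d$, $e_\omega(x)=e^{i\omega\cdot x}$ and $\hat f(\omega)$ is the Fourier coefficient. The operator $\Pi_r$ keeps the frequencies $|\omega|\le r$.
- For $\alpha\ge0$, let $\|f\|_{(\alpha)}=\sum_\omega e^{\alpha|\omega|}|\hat f(\omega)|$. This norm is submultiplicative. It bounds $|f|$ on $\mathbb T^d$ and on the strip $\Sigma_\alpha=\{z\in\mathbb C^d:|\mathrm{Im}\,z|<\alpha\}$. Conversely, a periodic holomorphic $f$ with $|f|\le1$ on $\Sigma_\alpha$ satisfies $|\hat f(\omega)|\le e^{-\alpha|\omega|}$.
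- The worst-case error for analytic integrands is
$$\mathrm{Err}_\alpha(\rho)=\sup_{\|\varphi\|_{(\alpha)}\le1}|\rho(\varphi)-\pi(\varphi)|=\sup_\omega e^{-\alpha|\omega|}|\rho(e_\omega)-\pi(e_\omega)|.$$
For a probability measure and $\theta\in(0,1]$, we have $\mathrm{Err}_{\theta\alpha}\le2\,\mathrm{Err}_\alpha^\theta$. An exponential bound for one $\alpha>0$ therefore gives one for every $\alpha>0$.
- Positive constants $c,C,m_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, the kernel, and the numbers $a_*,B$ below.

## 2. Preliminaries on Analytic Kernels and the Langevin Semigroup

The following assumptions hold throughout.

**Assumption V1.** The potential $V:\mathbb T^d\to\mathbb R$ satisfies $\|V\|_{(a_*)}\le B$ for some $a_*>0$.

**Assumption K1.** The kernel is $k(x,y)=\sum_\omega g(|\omega|)e_\omega(x-y)$, where $g>0$ and, for some $C_0,\sigma>0$,
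$$g(t)\le C_0e^{-2\sigma(t-r)}g(r)\qquad(0\le r\le t).\tag{3}$$

Every real-analytic potential satisfies V1. The periodized Gaussian kernel $\sum_{l\in\mathbb Z^d}\exp(-|x-y+2\pi l|^2/\gamma)$ has $g(t)\propto e^{-\gamma t^2/4}$, so it satisfies K1 for every bandwidth $\gamma$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of real vector fields, with $\|f\|_{\mathcal H}^2=\sum_\omega|\hat f(\omega)|^2/g(|\omega|)$. For $r\geq1$, define
$$[f]_r^2=\|f\|_{L_2}^2+g(r)\|f\|_{\mathcal H}^2 .$$
In this norm, elements of $\mathcal H$ obey the same inverse inequalities as trigonometric polynomials of degree $r$.

**Lemma 1.** *Let $1\le r\le m$, $0\le j\le4$, $0\le b\le\sigma/2$ and $f\in\mathcal H$. Then*
$$\sum_\omega(1+|\omega|)^je^{\frac\sigma2(|\omega|-r)_+}|\hat f(\omega)|\lesssim m^{j+d/2}[f]_r,\tag{4}$$
$$\|\nabla^jf\|_{(b)}\lesssim m^{j+d/2}e^{bm}[f]_r,\qquad\|\nabla^jf\|_{L_2}\lesssim m^j[f]_r.\tag{5}$$

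*Proof.* By (3), $[f]_r^2\gtrsim\sum_\omega e^{2\sigma(|\omega|-r)_+}|\hat f(\omega)|^2$. This gives the $L_2$ bound directly and (4) by Cauchy–Schwarz. The remaining bound follows from (4), since $b|\omega|\le bm+\frac\sigma2(|\omega|-r)_+$. ∎

Let $\mathcal Sf=\nabla\cdot f-\nabla V\cdot f$ be the Stein operator, so that $\pi(f\cdot\nabla\varphi)=-\pi(\varphi\,\mathcal Sf)$. Let $\mathcal L=\mathcal S\nabla$ and $P_t=e^{t\mathcal L}$. Comparison with the uniform measure shows that the spectral gap $\lambda$ of $-\mathcal L$ lies in $[e^{-2B},e^{2B}]$. The next lemma is a weighted Fourier estimate in the style of [9].

**Lemma 2.** *Let $W(\omega)=(1+|\omega|)^se^{\alpha(|\omega|-r)_+}$ with $s\in\{0,3\}$, $0\le\alpha\le a_*/4$ and $r\ge0$. Put $\|\varphi\|_W=\sum_\omega W(\omega)|\hat\varphi(\omega)|$. Uniformly in these parameters,*
$$\|\nabla V\cdot f\|_W\lesssim\|f\|_W,\qquad\|P_t\varphi-\pi(\varphi)\|_W\lesssim e^{-\lambda t}\|\varphi\|_W .$$

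*Proof.* We have $W(\omega+\omega')\lesssim W(\omega)e^{a_*|\omega'|/2}$, which gives the first bound. The same holds for $W'=\min(W,R)$, uniformly in $R\geq1$.

Let $\varphi$ be a trigonometric polynomial and $\varphi_t=P_t\varphi-\pi(\varphi)$. From $\partial_t\varphi_t=\Delta\varphi_t-\nabla V\cdot\nabla\varphi_t$ we get, for almost every $t$,
$$\frac{d}{dt}\|\varphi_t\|_{W'}\le-\sum_\omega(|\omega|^2-C|\omega|)W'(\omega)|\hat\varphi_t(\omega)|\le-2\lambda\|\varphi_t\|_{W'}+C\|\varphi_t\|_{L_2}.$$
The last step holds because $|\omega|^2-C|\omega|\ge2\lambda$ outside a bounded set of frequencies. The spectral gap gives $\|\varphi_t\|_{L_2}\lesssim e^{-\lambda t}\|\varphi\|_W$. Apply Gronwall's inequality, let $R\to\infty$, and extend by density. ∎

The WGF started from $dx$ is $\mu(t)=q(t)\pi$, where $q(t)=P_t(1/\pi)$. By Lemma 2, $q(t)$ is uniformly bounded on $\Sigma_{a_*/4}$. By the maximum principle, $q(t)\ge c$ on $\mathbb T^d$. Cauchy's estimate then gives $\mathrm{Re}\,q(t)\ge c/2$ on a thinner strip. We can therefore fix a constant $0<a\le\min\{a_*/4,\sigma/2\}$ such that
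$$\|q(t)-1\|_{(a)}\lesssim e^{-\lambda t},\qquad\|1/q(t)\|_{(a)}\lesssim1\qquad(t\ge0).\tag{6}$$

## 3. Regularized SVGD and its Transport Map

Let $\rho_n=\frac1N\sum_i\delta_{X_n^i}$ and $\langle f,f'\rangle_n=\rho_n(f\cdot f')+\nu_n\langle f,f'\rangle_{\mathcal H}$. Define $v_n\in\mathcal H$ by
$$\langle v_n,f\rangle_n=\rho_n(\mathcal Sf)\qquad\text{for all }f\in\mathcal H.\tag{7}$$
Testing with constant vectors times $k(x,\cdot)$ gives
$$\nu_nv_n(x)=\frac1N\sum_j\Big(\nabla_2k(x,X_n^j)-k(x,X_n^j)\big(\nabla V(X_n^j)+v_n(X_n^j)\big)\Big).\tag{8}$$
At the particles, this shows that (2) reads $X^i_{n+1}=X^i_n+hv_n(X_n^i)$. At any other point, (8) evaluates $v_n$ from quantities the algorithm has already computed. Up to normalization, $I_n=\langle v_n,v_n\rangle_n$ is the regularized Stein–Fisher information of [11].

The algorithm thus produces a map and a probability measure,
$$\Phi_n=(\mathrm{id}+hv_{n-1})\circ\dots\circ(\mathrm{id}+hv_0),\qquad p_n=(\Phi_n)_\#dx .$$
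Since $\rho_n=(\Phi_n)_\#\rho_0$, the particles form a quadrature rule for $p_n$ as long as $\Phi_n$ stays regular. We measure the initial quadrature error by
$$D_\beta(\rho_0)=\sup\Big\{\Big|\rho_0(F)-\int F\,dx\Big|:\ F\text{ periodic and holomorphic},\ |F|\le1\text{ on }\Sigma_\beta\Big\}.$$

The Euler step prevents $p_n$ from following $\mu(nh)$ to exponential accuracy. We compare it instead with the following sequence.

**Proposition 1 (An analytic time-discretized WGF).** *Let $m\ge m_0$ and $0<h\le m^{-5}$. There are positive probability densities $\mu_n=q_n\pi$, defined for $nh\le m$, with $\mu_0=1$ and the following properties, where $u_n=-\nabla\log q_n$.*

*(i) $\|q_n-1\|_{(a)}+\|u_n\|_{(a/2)}+\|\nabla u_n\|_{(a/2)}\lesssim e^{-\lambda nh}$ and $\|1/q_n\|_{(a)}\lesssim1$.*

*(ii) $\|q_n-q(nh)\|_{(a)}\lesssim hm^4$ and $\|u_{n+1}-u_n\|_{L_\infty}\lesssim h$.*

*(iii) $\big\|\log\big((\mathrm{id}+hu_n)_\#\mu_n/\mu_{n+1}\big)\big\|_{L_\infty}\lesssim he^{-am/2}$.*

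**Proposition 2 (Stability).** *Put $b_0=a/32$. There is a constant $\Lambda\ge1$ with the following property. Let $m\ge m_0$, $0<h\le m^{-5}$, and $\nu_n=g(m_n)$ with $m_n\in[m/2,m]$. Suppose that for some $b\in(0,b_0]$,*
$$D_{b/\Lambda}(\rho_0)\le m^{-d-4}e^{-2bm}.\tag{9}$$
*Then for $nh\le m$ the map $\Phi_n$ is a diffeomorphism, and:*

*(i) $|\rho_n(F)-p_n(F)|\le m^{-d-4}e^{-2bm}\|F\|_{(b)}$ for all $F$.*

*(ii) $\langle f,f\rangle_n\asymp[f]_{m_n}^2$ for all $f\in\mathcal H$.*

*(iii) $\|p_n-\mu_n\|_{L_2}\lesssim m^{-(d+5)/2}e^{-bm}$ and $[v_n-\Pi_{m/4}u_n]_{m_n}\lesssim m^{-(d+3)/2}e^{-bm}$.*

## 4. Convergence Results for Lattice and Random Initializations

### 4.1 Convergence from a lattice

**Theorem 1 (Optimal exponential accuracy).** *Let $m\ge m_0$, $0<h\le m^{-5}$ and $\nu_n\equiv g(m)$. Start (2) from the $N=M^d$ points of $\frac{2\pi}{M}\mathbb Z^d$ in $\mathbb T^d$, where $M\ge3\Lambda m$. Then for all $nh\le m$,*
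$$\mathrm{Err}_{b_0}(\rho_n)\lesssim e^{-\lambda nh}+e^{-b_0m},$$
$$\mathrm{KL}(p_n|\pi)\lesssim e^{-2\lambda nh}+e^{-2b_0m},\qquad\mathrm{KL}(p_n|\mu(nh))\lesssim h^2m^8+e^{-2b_0m}.$$
*In particular, take $m=\lfloor M/(3\Lambda)\rfloor$, $h=m^{-5}$ and $n=m^6$. Then $\mathrm{Err}_{b_0}(\rho_n)$ and $\mathrm{KL}(p_n|\pi)$ are both at most $C\exp(-cN^{1/d})$.*

*Proof.* For the lattice, $\rho_0(F)=\sum_{l\in\mathbb Z^d}\hat F(Ml)$. Hence
$$D_{b_0/\Lambda}(\rho_0)\le\sum_{l\ne0}e^{-3b_0m|l|}\lesssim e^{-3b_0m},$$
and (9) holds with $b=b_0$ for large $m$. Propositions 1 and 2 give
$$\|p_n-\pi\|_{L_2}\lesssim e^{-\lambda nh}+e^{-b_0m},\qquad\|p_n-\mu(nh)\|_{L_2}\lesssim hm^4+e^{-b_0m}.$$
The KL bounds follow because $\mathrm{KL}\le\chi^2$ and both $\pi$ and $\mu(t)$ are bounded below. The bound on $\mathrm{Err}_{b_0}$ follows on adding Proposition 2(i). ∎

**Remark 1.** Since $\|\mathcal Sf\|_{(b_0)}\lesssim\|f\|_{\mathcal H}$, the KSD of $\rho_n$ obeys the same bound as $\mathrm{Err}_{b_0}(\rho_n)$. The third estimate is a finite-particle counterpart of [11, Theorem 3] with no source condition. For small enough steps, $N$ particles reproduce the WGF on $[0,m]$ within KL-divergence $C\exp(-cN^{1/d})$.

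### 4.2 Convergence from random particles

Random particles have an initial error of order $N^{-1/2}$, so comparison with the mean-field flow cannot give an exponential bound. Here we use Proposition 2 only to keep the configuration regular. The accuracy comes from (7), which makes the low Fourier moments of $\rho_n$ obey a linear equation that forgets its initial data. This is a dynamical version of the moment matching observed in [14].

**Theorem 2 (Removal of the Monte Carlo error).** *Let $m\ge m_0$, and suppose that*
$$D_{1/(\Lambda m)}(\rho_0)\le e^{-2}m^{-d-4}.\tag{10}$$
*For $N\ge m^{3d+9}$ independent uniform particles, (10) holds with probability at least $1-e^{-cm}$. Under (10), the following statements hold.*

*(i) If $h\le m^{-5}$ and $\nu_n\equiv g(m)$, then $\mathrm{Err}_{2a}(\rho_n)\lesssim e^{-\lambda nh}+e^{-am}+h$ for $nh\le m$.*

*(ii) Let $h=m^{-d-5}$ and*
$$\tau=\frac{(d+8)\log m}{\min\{a,e^{-2B}\}},\qquad J=\Big\lfloor\frac m{2\tau}\Big\rfloor,\qquad n_j=j\lceil\tau/h\rceil,\qquad r_j=m-j\tau .$$
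*Take $\nu_n=g(r_j)$ for $n_j\le n<n_{j+1}$. Then $n_J\le m^{d+6}$ and $\mathrm{Err}_{2a}(\rho_{n_J})\lesssim e^{-cm}$.*

We first establish two lemmas. Under (10), Proposition 2 applies with $b=1/m$. By (3) and Proposition 1, $[\Pi_{m/4}u_n]_{m_n}\lesssim e^{-\lambda nh}$. Consequently
$$I_n^{1/2}\asymp[v_n]_{m_n}\lesssim e^{-\lambda nh}+m^{-(d+3)/2}\lesssim1.\tag{11}$$

Put $W_r(\omega)=(1+|\omega|)^3e^{a(|\omega|-r)_+}$. For a continuous linear functional $\eta$ on $C^2(\mathbb T^d)$, let
$$Y_r(\eta)=\sup_\omega\frac{|\eta(e_\omega)|}{W_r(\omega)},$$
so that $|\eta(\varphi)|\le Y_r(\eta)\|\varphi\|_{W_r}$. We apply this to
$$\eta_n=\rho_n-\pi,\qquad R_n(\varphi)=\rho_n(v_n\cdot\nabla\varphi-\mathcal L\varphi).$$

**Lemma 3.** *In either case of Theorem 2, for $r\ge0$ and $n'<n''\le m/h$,*
$$Y_r(\eta_{n''})\lesssim e^{-\lambda(n''-n')h}Y_r(\eta_{n'})+\max_{n'\le n<n''}\big(Y_r(R_n)+hI_n^{1/2}\big).$$

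*Proof.* For $t\in[nh,(n+1)h]$, let $\rho^t=(\mathrm{id}+(t-nh)v_n)_\#\rho_n$. Fix $\omega$ and put $\varphi_t=P_{n''h-t}e_\omega-\pi(e_\omega)$. Then $\pi(\varphi_t)=0$ and $\partial_t\varphi_t=-\mathcal L\varphi_t$. The mean value theorem gives
$$\Big|\frac d{dt}\rho^t(\varphi_t)-R_n(\varphi_t)\Big|\lesssim h\|\varphi_t\|_{C^3}\,\rho_n(|v_n|^2+|v_n|)\lesssim hI_n^{1/2}\|\varphi_t\|_{W_r},$$
where we used (11). By Lemma 2, $\|\varphi_t\|_{W_r}\lesssim e^{-\lambda(n''h-t)}W_r(\omega)$. Integrate over $[n'h,n''h]$ and take the supremum over $\omega$. ∎

**Lemma 4.** *In case (ii) of Theorem 2, $I_n\lesssim I_{n_j}$ whenever $1\le j<J$ and $n_j\le n<n_{j+1}$.*

*Proof.* Let $n$ and $n+1$ both lie in this block. Write $v=v_n$, $f=v_{n+1}$, $z=f-v$ and $[\cdot]=[\cdot]_{r_j}$. Since $nh\ge\tau$, Propositions 1 and 2 and (11) give
$$[v]\lesssim m^{-(d+3)/2},\qquad\|p_n-\pi\|_{L_2}\lesssim m^{-(d+5)/2}.$$
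By (5), the function $F=v\cdot\nabla\mathcal Sf$ satisfies $\|F\|_{(1/m)}\lesssim m^{d+2}[v][f]$ and $\|F\|_{L_2}\lesssim m^{2+d/2}[v][f]$. With Proposition 2(i), this yields
$$\rho_n(F)=-\pi(\mathcal Sv\,\mathcal Sf)+O(m^{-1/2}[v][f]).$$
Taylor's formula, (5) and Proposition 2(ii) give
$$\rho_{n+1}(\mathcal Sf)\le\rho_n(\mathcal Sf)+h\rho_n(F)+Ch^2m^{3+d/2}[v]^2[f],$$
$$\rho_{n+1}(|f|^2)\ge\rho_n(|f|^2)-Chm^{1+d/2}[v][f]^2 .$$
By (7), we have $I_{n+1}=2\rho_{n+1}(\mathcal Sf)-\langle f,f\rangle_{n+1}$ and $2\rho_n(\mathcal Sf)-\langle f,f\rangle_n=I_n-\langle z,z\rangle_n$. As $\nu_{n+1}=\nu_n$, these relations combine to give
$$I_{n+1}\le I_n-\langle z,z\rangle_n-2h\,\pi(\mathcal Sv\,\mathcal Sf)+Chm^{-1/2}([v]^2+[z]^2).\tag{12}$$
Pointwise, $-2\,\mathcal Sv\,\mathcal Sf\le\frac12(\mathcal Sz)^2$, and $\pi((\mathcal Sz)^2)\lesssim m^2[z]^2$. All multiples of $[z]^2$ are therefore absorbed by $\langle z,z\rangle_n$. Hence $I_{n+1}\le(1+Chm^{-1/2})I_n$. The block has duration at most $2\tau\lesssim\log m$, which proves the claim. ∎

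*Proof of Theorem 2.* **The initial condition.** Let $\beta=1/(\Lambda m)$, and let $F$ be admissible in the definition of $D_\beta$. Parseval's identity on shifted tori gives $\sum_\omega|\hat F(\omega)|^2e^{\pm2\beta\omega_i}\le1$ for each coordinate $i$ and each sign. Thus $\sum_\omega|\hat F(\omega)|^2e^{2\beta|\omega|/\sqrt d}\le2d$, and
$$D_\beta(\rho_0)\le\sqrt{2d}\,\Big\|\frac1N\sum_i\xi_i\Big\|_{\ell^2},\qquad\xi_i=\big(e^{-\beta|\omega|/\sqrt d}e_\omega(X_0^i)\big)_{\omega\ne0}.$$
The $\xi_i$ are independent and centered, with a common deterministic norm $Q\lesssim m^{d/2}$. The norm of their average has mean at most $Q/\sqrt N$. By McDiarmid's inequality, it exceeds $(1+t)Q/\sqrt N$ with probability at most $e^{-t^2/2}$. Taking $t=c\sqrt m$ gives (10) when $N\ge m^{3d+9}$.

**The residual.** Apply (7) to the real and imaginary parts of $\nabla e_\omega$. This gives $|R_n(e_\omega)|\lesssim\nu_n\|v_n\|_{\mathcal H}\,|\omega|\,g(|\omega|)^{-1/2}$. Since $\nu_n\|v_n\|_{\mathcal H}^2\le I_n$, (3) yields
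$$|R_n(e_\omega)|\lesssim|\omega|\,e^{-\sigma(m_n-|\omega|)}I_n^{1/2}\qquad(|\omega|\le m_n).\tag{13}$$
For every $\omega$, the definition of $R_n$ and the identity $\pi(\mathcal Le_\omega)=0$ give
$$|R_n(e_\omega)|\le|\omega|I_n^{1/2}+|\eta_n(\mathcal Le_\omega)|,\qquad|\eta_n(\mathcal Le_\omega)|\lesssim|\omega|^2 .\tag{14}$$

**Part (i).** By (11), (13) and (14), $Y_0(R_n)\lesssim e^{-am}$. Apply Lemma 3 with $r=0$ and $n'=0$, and use $Y_0(\eta_0)\le2$. The claim follows because $\mathrm{Err}_{2a}(\rho_n)\lesssim Y_r(\eta_n)$ for every $r\geq0$.

**Part (ii).** We have $r_j\geq m/2$ for $j\le J$, and $n_Jh\le J(\tau+h)\le m$. Put $y_j=Y_{r_j}(\eta_{n_j})$ and fix $1\le j<J$. By (7), Lemma 2 and (4),
$$I_{n_j}=\eta_{n_j}(\mathcal Sv_{n_j})\le y_j\|\mathcal Sv_{n_j}\|_{W_{r_j}}\lesssim y_j\,m^{4+d/2}I_{n_j}^{1/2}.$$
One step changes $\rho_n(e_\omega)$ by at most $h|\omega|I_n^{1/2}$. Lemma 4 therefore shows that, throughout block $j$,
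$$I_n^{1/2}\lesssim m^{4+d/2}y_j,\qquad Y_{r_j}(\eta_n)\lesssim\tau m^{4+d/2}y_j.\tag{15}$$

We now measure the residual with the weight of the *next* block, $W=W_{r_{j+1}}$.

- If $|\omega|\le r_j$, then $\sigma(r_j-|\omega|)+a(|\omega|-r_{j+1})_+\ge a\tau$. So (13) gives $|R_n(e_\omega)|\lesssim e^{-a\tau}I_n^{1/2}W(\omega)$.
- If $|\omega|>r_j$, then $W_{r_j}(\omega)=e^{-a\tau}W(\omega)$, and the term $|\omega|I_n^{1/2}$ in (14) obeys the same bound.
- If $r_j<|\omega|\le2m$, then Lemma 2 gives $|\eta_n(\mathcal Le_\omega)|\lesssim m^2e^{-a\tau}Y_{r_j}(\eta_n)W(\omega)$.
- If $|\omega|>2m$, then $|\eta_n(\mathcal Le_\omega)|\lesssim|\omega|^2\le e^{-am}W(\omega)$.

Insert these bounds and (15) into Lemma 3, with $r=r_{j+1}$, $n'=n_j$ and $n''=n_{j+1}$. Since $Y_{r_{j+1}}\le Y_{r_j}$, we obtain
$$y_{j+1}\lesssim\big(e^{-\lambda\tau}+\tau m^{6+d/2}e^{-a\tau}+hm^{4+d/2}\big)y_j+e^{-am}\lesssim\frac{y_j}m+e^{-am}.$$
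For large $m$ this gives $y_{j+1}\le m^{-1/2}y_j+Ce^{-am}$. Since $y_1\le2$ and $J\asymp m/\log m$, we conclude that $y_J\lesssim e^{-cm}$. ∎

**Remark 2.** The Euler error in Lemma 3 is proportional to the speed of the particles. Each block equilibrates the frequencies well below its cutoff. The next block responds almost only to those frequencies, so the bound on the speed falls by a power of $m$. This is why a fixed step size can give an exponentially small error.

### 4.3 Lower bounds

Part (i) below is the classical fooling-function argument, included for completeness. In part (ii), SVGD means $X^i_{n+1}=X^i_n+h_nv_n(X^i_n)$, where $\langle v_n,f\rangle_{\mathcal H}=\rho_n(\mathcal Sf)$ for all $f\in\mathcal H$.

**Theorem 3.** *(i) Every signed measure $\rho$ supported on $N$ points satisfies*
$$\mathrm{Err}_\alpha(\rho)\ge\exp\big(-C(1+\alpha)N^{1/d}\big).$$

*(ii) Let $k$ be the periodized Gaussian kernel. For a large integer $\ell$, let $V(x)=e^{-2\ell}\cos(\ell x_1)$, which satisfies V1 with $a_*=2$ and $B=1$. Run SVGD with step sizes $0\le h_n\le c$ from the lattice $\frac{2\pi}M\mathbb Z^d$, for any $M$. Then $\mathrm{Err}_1(\rho_n)\ge e^{-C\ell}$ for all $n\le e^{2\ell}$.*

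*Proof.* (i) Let $r=\lceil N^{1/d}\rceil$. Since $(r+1)^d>N$, some trigonometric polynomial $\psi$ with frequencies in $\{0,\dots,r\}^d$ and $\|\psi\|_{L_2}=1$ vanishes at all the nodes. For $\varphi=|\psi|^2$ we have $\rho(\varphi)=0$, $\pi(\varphi)\ge e^{-2B}$ and $\|\varphi\|_{(\alpha)}\le e^{\alpha\sqrt d\,r}(r+1)^d$.

(ii) If $M<2\ell$, use (i). Suppose that $M\ge2\ell$. Then $\rho_0(\mathcal Sf)$ involves only coefficients $\hat f(\omega)$ with $|\omega|\ge\ell$. The Gaussian decay of $g$ gives $\|v_0\|_{\mathcal H}\lesssim e^{-c\ell^2}$.

Let $s_n=\sum_{j<n}h_j\|v_j\|_{\mathcal H}$. By step $n$, each particle has moved by $O(s_n)$. Write $v=v_n$, $f=v_{n+1}$, $z=f-v$ and $F=v\cdot\nabla\mathcal Sf$. We have $\|F\|_{(1)}\lesssim\|v\|_{\mathcal H}\|f\|_{\mathcal H}$. Comparing $\rho_n$ successively with $\rho_0$, $dx$ and $\pi$ gives
$$|\rho_n(F)-\pi(F)|\lesssim(s_n+e^{-M}+e^{-2\ell})\|v\|_{\mathcal H}\|f\|_{\mathcal H}.$$
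Expand $\|f\|_{\mathcal H}^2=2\rho_{n+1}(\mathcal Sf)-\|f\|_{\mathcal H}^2$ as in (12). The Taylor remainder is $O(h_n^2\|v\|_{\mathcal H}^2\|f\|_{\mathcal H})$, and $2\pi(F)\le\frac12\pi((\mathcal Sz)^2)\lesssim\|z\|_{\mathcal H}^2$. Hence
$$\|f\|_{\mathcal H}^2\le\|v\|_{\mathcal H}^2-(1-Ch_n)\|z\|_{\mathcal H}^2+Ch_n(s_{n+1}+e^{-2\ell})\big(\|v\|_{\mathcal H}^2+\|z\|_{\mathcal H}^2\big).$$
As long as $s_{n+1}\le e^{-2\ell}$, this implies $\|v_{n+1}\|_{\mathcal H}^2\le(1+Ce^{-2\ell})\|v_n\|_{\mathcal H}^2$. For large $\ell$, induction now gives $\|v_n\|_{\mathcal H}\lesssim e^{-c\ell^2}$ and $s_{n+1}\le e^{-3\ell}$ for all $n\le e^{2\ell}$.

Finally, take $\varphi(x)=\cos(\ell x_1)$. Since $\rho_0(\varphi)=0$, we have $|\rho_n(\varphi)|\lesssim\ell e^{-3\ell}$. On the other hand, $\pi(\varphi)=-\frac12e^{-2\ell}+O(e^{-4\ell})$ and $\|\varphi\|_{(1)}=e^\ell$. Thus $\mathrm{Err}_1(\rho_n)\ge e^{-3\ell}/4$. ∎

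The constants in Theorem 1 are uniform over the class $\|V\|_{(2)}\le1$. On this class, with the same kernel and a lattice initialization, SVGD needs $\epsilon^{-c}$ iterations while R-SVGD needs $O(\log^6(1/\epsilon))$.

## 5. Existence of an Analytic Time-discretized WGF

The forward Euler scheme for (1) loses derivatives at every step and can break down [20]. We therefore evolve by the exact semigroup and add back only the low frequencies of the Euler defect. Comparing a scheme with a corrected solution goes back to Strang [18]. Exponentially small defects are familiar from backward error analysis [3].

*Proof of Proposition 1.* Submultiplicativity gives $\|e^{i\omega\cdot\xi}\|_{(\alpha)}\le e^{|\omega|\|\xi\|_{(\alpha)}}$. Summing the Fourier series of $f$, we get
$$\|f\circ(\mathrm{id}+\xi)\|_{(\alpha)}\le\|f\|_{(\alpha+\|\xi\|_{(\alpha)})}.\tag{16}$$
Using (6), fix $c_0\in(0,1]$ such that $c_0\|1/q(t)\|_{(a)}\le1/2$ for all $t$.

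**Step 1 (The defect of one step).** Let $q$ be real, with $\pi(q)=1$ and $\|q-q(t)\|_{(a)}\le c_0$ for some $t$. Then $q>0$, and a Neumann series gives $\|1/q\|_{(a)}\lesssim1$. Put
$$\delta=\|q-1\|_{(a)}\lesssim1,\qquad u=-\nabla q/q,\qquad a'=a-2/m .$$
Since $|\omega|^je^{-|\omega|/m}\lesssim m^j$, we have $\|u\|_{(a-1/m)}\lesssim m\delta$ and $\|\nabla u\|_{(a-1/m)}\lesssim m^2\delta$.

Let $\zeta\in\mathbb C$ with $|\zeta|\le c/m^2$. By (16), the map $\xi\mapsto-\zeta\,u\circ(\mathrm{id}+\xi)$ is a contraction of the ball $\|\xi\|_{(a')}\le1/m$. Its fixed point $\xi_\zeta$ is holomorphic in $\zeta$ and satisfies $\|\xi_\zeta\|_{(a')}\lesssim\delta/m$. Define
$$\Psi_\zeta(y)=\frac{q(x)\,e^{V(y)-V(x)}}{\det(I+\zeta\nabla u(x))},\qquad x=y+\xi_\zeta(y).$$
For $c$ small, the determinant is within $1/2$ of $1$ in $\|\cdot\|_{(a')}$. By (16), each of the three factors is $1+O(\delta)$ in this norm. Hence $\zeta\mapsto\Psi_\zeta$ is holomorphic, with $\|\Psi_\zeta-1\|_{(a')}\lesssim\delta$.

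For real $\zeta$, the map $\mathrm{id}+\xi_\zeta$ inverts $\mathrm{id}+\zeta u$, so $\Psi_\zeta\pi=(\mathrm{id}+\zeta u)_\#(q\pi)$. Moreover, $\Psi_0=q$ and $\partial_\zeta\Psi_\zeta|_{\zeta=0}=-\mathcal S(qu)=\mathcal Lq$. Cauchy's estimate in $\zeta$ gives
$$\|\Psi_h-q-h\mathcal Lq\|_{(a')}\lesssim h^2m^4\delta .$$
Since $\|\mathcal L^2q\|_{(a')}\lesssim m^4\delta$, Lemma 2 gives the same bound for $P_hq-q-h\mathcal Lq$. Thus $E=\Psi_h-P_hq$ satisfies $\pi(E)=0$ and $\|E\|_{(a')}\lesssim h^2m^4\delta$.

Let $E^\flat=\Pi_mE-\pi(\Pi_mE)$. On frequencies $|\omega|\le m$, the weights $e^{a|\omega|}$ and $e^{a'|\omega|}$ differ by a factor of at most $e^2$. Therefore
$$\|E^\flat\|_{(a)}\lesssim h^2m^4\delta,\qquad\|E-E^\flat\|_{L_\infty}\le2\|E-\Pi_mE\|_{L_\infty}\lesssim he^{-am/2}.\tag{17}$$

**Step 2 (Iteration).** Set $q_0=1/\pi$ and $q_{n+1}=P_hq_n+E_n^\flat$, where $E_n^\flat$ is built from $q_n$ by Step 1. As long as Step 1 applies, $q_n$ is real, $\pi(q_n)=1$, and
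$$q_n=q(nh)+\sum_{j<n}P_{(n-1-j)h}E_j^\flat .\tag{18}$$
Since $\pi(E_j^\flat)=0$, Lemma 2 and (17) give $\|q_n-q(nh)\|_{(a)}\lesssim hm^4\le1/m$. For large $m$ this distance is below $c_0$, so Step 1 applies at every stage.

With $\delta_n=\|q_n-1\|_{(a)}$, (18) also gives
$$e^{\lambda nh}\delta_n\lesssim1+h^2m^4\sum_{j<n}e^{\lambda jh}\delta_j .$$
For $nh\le m$ we have $nh^2m^4\le1$, so the discrete Gronwall inequality yields $\delta_n\lesssim e^{-\lambda nh}$. Together with $\|1/q_n\|_{(a)}\lesssim1$, this proves (i).

Next, $q_{n+1}-q_n=\int_0^hP_t\mathcal Lq_n\,dt+E_n^\flat$ is $O(h)$ in $\|\cdot\|_{(a/2)}$, which completes (ii). Finally, $(\mathrm{id}+hu_n)_\#\mu_n-\mu_{n+1}=(E_n-E_n^\flat)\pi$, so (iii) follows from (17). ∎

## 6. Stability

We estimate the relative entropy between $p_n$ and $\mu_n$, as is done for continuum flows in [11, Theorem 1] and [4]. In contrast with [11], smoothness is required only of the reference velocity. Pulling a quadrature rule back through the flow map is standard for vortex methods [2]. Here the two ideas form a closed loop: analyticity of $\Phi_n$ makes the particles accurate enough to dissipate the entropy, and the dissipation keeps $\Phi_n$ analytic.

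*Proof of Proposition 2.* Put
$$\kappa=m^{-3-d/2}e^{-bm},\qquad\bar u_n=\Pi_{m/4}u_n,\qquad w_n=v_n-\bar u_n\in\mathcal H,\qquad\mathcal K_n=\mathrm{KL}(p_n|\mu_n).$$
Proposition 1(i), (3) and $b\le a/32$ give
$$\|u_n-\bar u_n\|_{C^1}+\nu_n^{1/2}\|\bar u_n\|_{\mathcal H}\lesssim e^{-am/8}\lesssim\kappa^2 .\tag{19}$$
By Proposition 1(i), there is a constant $C_1\ge1+\sum_jh\|\nabla u_j\|_{(a/2)}$. Set $\Lambda=e^{C_1}$. We prove by induction, for $nh\le m$, that
$$\max_{j<n}h\|\nabla v_j\|_{(0)}\le\frac12,\qquad\sum_{j<n}h\|\nabla w_j\|_{(b)}\le1.\tag{H$_n$}$$
The case $n=0$ is empty. In Steps 1–3 we assume (H$_n$). We drop the index $n$ from $u,\bar u,v,w$ and write $[\cdot]=[\cdot]_{m_n}$.

**Step 1 (Quadrature).** By (H$_n$), $\sum_{j<n}h\|\nabla v_j\|_{(b)}\le C_1$, and each $\mathrm{id}+hv_j$ is a diffeomorphism. The Jacobian formula gives $e^{-2dC_1}\le p_n\le e^{2dC_1}$. Since $v_j$ is real on $\mathbb R^d$,
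$$|\mathrm{Im}(z+hv_j(z))|\le(1+h\|\nabla v_j\|_{(b)})\,|\mathrm{Im}\,z|\qquad(z\in\Sigma_b).$$
Hence $\Phi_n$ maps $\Sigma_{b/\Lambda}$ holomorphically into $\Sigma_b$. Applying (9) to $F\circ\Phi_n$ proves (i).

Take $F=f\cdot f$ in (i). By (5), $|\rho_n(|f|^2)-p_n(|f|^2)|\lesssim m^{-4}[f]^2$. With the bounds on $p_n$, this proves (ii). Since $p_n$ and $\mu_n$ are bounded above, we also have
$$\|p_n-\mu_n\|_{L_2}^2\lesssim\int(\sqrt{p_n}-\sqrt{\mu_n})^2dx\le\mathcal K_n .\tag{20}$$

**Step 2 (Coercivity).** Testing (7) with $w$ gives
$$\rho_n(\mathcal Sw-\bar u\cdot w)=\langle w,w\rangle_n+\nu_n\langle\bar u,w\rangle_{\mathcal H}.$$
By (i) and (5), replacing $\rho_n$ by $p_n$ on the left costs $O(\kappa[w])$. With (ii) and (19), we obtain
$$p_n(\mathcal Sw-u\cdot w)\ge c[w]^2-C\kappa[w].\tag{21}$$
Since $\nabla\log\mu_n=-\nabla V-u$, integration by parts gives
$$\mu_n(\mathcal Sf-u\cdot f)=0\qquad\text{for all smooth }f.\tag{22}$$
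By (20), (22) and (5), the left side of (21) is $O(m\mathcal K_n^{1/2}[w])$. Thus
$$[w]\lesssim m\mathcal K_n^{1/2}+\kappa .\tag{23}$$

**Step 3 (Entropy dissipation).** Suppose in addition that $(n+1)h\le m$ and $h\|\nabla v\|_{(0)}\le1/2$. For a smooth field $f$ with $h\|\nabla f\|_{L_\infty}<1$, define
$$G(f)(x)=\log\mu_{n+1}(x+hf(x))+\log\det(I+h\nabla f(x))-\log\mu_n(x).$$
Changes of variables give
$$\mathcal K_{n+1}=\mathcal K_n-p_n(G(v)),\qquad\mu_n(e^{G(f)})=1.\tag{24}$$
Proposition 1(iii) implies $\|G(u)\|_{L_\infty}\lesssim h\kappa^2$.

Let $z=v-u$. The Hessian of $\log\mu_{n+1}$ is bounded, so Taylor's formula gives
$$G(v)=G(u)+h\Gamma+O\big(h^2(|z|^2+|\nabla z|^2)\big),$$
where
$$\Gamma=\nabla\log\mu_{n+1}(x+hu)\cdot z+\mathrm{tr}\big((I+h\nabla u)^{-1}\nabla z\big).$$
By Proposition 1(i) and (ii), $\Gamma=\mathcal Sz-u\cdot z+\Gamma'$ with $|\Gamma'|\lesssim h(|z|+|\nabla z|)$.

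Differentiating the second identity in (24) at $f=u$ in the direction $z$ gives $\mu_n(\Gamma e^{G(u)})=0$. With (22), this yields $|\mu_n(\Gamma')|=|\mu_n(\Gamma)|\lesssim h\kappa^2\|z\|_{H^1}$. By (20),
$$|p_n(\Gamma')|\lesssim h\,(\mathcal K_n^{1/2}+\kappa^2)\,\|z\|_{H^1}.$$
Consequently,
$$\mathcal K_{n+1}\le\mathcal K_n-h\,p_n(\mathcal Sz-u\cdot z)+Ch\kappa^2+Ch^2\big(\mathcal K_n+\|z\|_{H^1}^2\big).$$
By (19) and (5), $\|z-w\|_{C^1}\lesssim\kappa^2$ and $\|z\|_{H^1}\lesssim m[w]+\kappa^2$. Using (21), Young's inequality and $hm^2\le m^{-3}$, we arrive at
$$\mathcal K_{n+1}+ch[w]^2\le(1+Ch^2)\mathcal K_n+Ch\kappa^2 .\tag{25}$$

**Step 4 (Closing the induction).** Under (H$_n$), inequality (25) holds at every index $j<n$. Since $\mathcal K_0=0$, $nh\le m$ and $nh^2\le1$, summation gives $\mathcal K_n\lesssim m\kappa^2$. Then (20) and (23) give
$$\|p_n-\mu_n\|_{L_2}\lesssim m^{1/2}\kappa,\qquad[w_n]_{m_n}\lesssim m^{3/2}\kappa,$$
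which is (iii).

By (5), $\|\nabla w_n\|_{(0)}\lesssim m^{-1/2}$. Hence $\|\nabla v_n\|_{(0)}\lesssim1$, and $h\|\nabla v_n\|_{(0)}\le1/2$ for large $m$. If $(n+1)h\le m$, then (25) also holds at index $n$, so $\sum_{j\le n}h[w_j]_{m_j}^2\lesssim m\kappa^2$. By (5) and Cauchy–Schwarz,
$$\sum_{j\le n}h\|\nabla w_j\|_{(b)}\lesssim m^{1+d/2}e^{bm}\cdot m^{1/2}\cdot m^{1/2}\kappa=\frac1m .$$
None of the constants depends on $n$, $m$, $h$ or $b$. Therefore (H$_{n+1}$) holds for $m\ge m_0$. ∎

## 7. Complexity of the Space-time Discretization

One iteration of (2) uses $N$ evaluations of $\nabla V$, $O(N^2)$ kernel evaluations and $O(N^3)$ arithmetic operations. Taking $m\asymp\log(1/\epsilon)$ in Theorem 1 gives a total cost of $O(\log^{3d+6}(1/\epsilon))$. By (8), each further independent sample from $p_n$ costs $O(\log^{d+6}(1/\epsilon))$ and needs no new evaluation of $\nabla V$.

| Method | Source | Guarantee | Particles | Iterations |
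|---|---|---|---|---|
| SVGD | [15] | KSD, time average | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| R-SVGD | [10] | time average | $\mathrm{poly}(1/\epsilon)$ | $\mathrm{poly}(1/\epsilon)$ |
| Population R-SVGD | [11] | KL, conditional | $\infty$ | $\log(1/\epsilon)$ |
| R-SVGD, lattice | Theorem 1 | Err and KSD of $\rho_n$, KL of $p_n$ | $\log^d(1/\epsilon)$ | $\log^6(1/\epsilon)$ |
| R-SVGD, random | Theorem 2 | Err and KSD of $\rho_n$ | $\log^{3d+9}(1/\epsilon)$ | $\log^{d+6}(1/\epsilon)$ |

*Table 1. Dependence on the accuracy $\epsilon$. The first three rows concern $\mathbb R^d$ and assume less smoothness.*

Analytic densities can also be handled with exponential accuracy by weighted trapezoidal rules or by polynomial approximation of triangular maps [21]. Our results show that the unmodified iteration (2) achieves such accuracy with equal weights, using only $\nabla V$.

**Remark 3 (The role of compactness).** On $\mathbb R$, no equal-weight rule is exponentially accurate, even for $\pi=\mathcal N(0,1)$. The functions $\varphi_y(x)=e^{-(x-y)^2}$ are uniformly bounded on $\Sigma_1$, and $\pi(\varphi_y)=e^{-y^2/3}/\sqrt3$. Let $N\geq2$ and $R=\sqrt{3\log N}$. If some node has $|x_i|\ge R$, the error for $\varphi_{x_i}$ is at least $(1-1/\sqrt3)/N$. Otherwise, the error for $\varphi_{3R}$ is at least $N^{-9}/\sqrt3-N^{-12}$.

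Three limitations remain.

- We have not tracked the dependence of the constants on $d$ or on the target. Theorem 3(i) shows that the exponent of the particle count must grow with $d$.
- The operation counts assume exact arithmetic. The linear systems can have condition number of order $1/g(m)$, so an implementation needs extended precision or a stable basis.
- For random initial particles, we do not know whether the exponent $1/(3d+9)$ can be improved to the optimal value $1/d$.
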